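# What Does a Hierarchy Cost the Information Bottleneck? One Tree for Every Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agglomerative information bottleneck (IB) builds one merge tree on the values of an input $X$ and cuts it to obtain any desired number $k$ of clusters. For $k$-center, $k$-median and $k$-means, some tree is within a constant factor of optimal at every $k$. We ask whether this holds when clusters are judged by their information about a label $Y$. It does not, even with four inputs and two labels. For instances of size $n$, the *price of hierarchy* for the retained information $I(T;Y)$ is $\Theta(\log n/\log\log n)$, for both deterministic and random trees. For the lost information $I(X;Y\mid T)$, the cost of Kullback–Leibler clustering, the price is again $\Theta(\log n/\log\log n)$ for random trees. For deterministic trees it lies between this order and $O(\log n)$. The lower bounds are unconditional and apply to every agglomerative or divisive algorithm.

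## 1 Introduction

The IB [1] compresses $X$ into a variable $T$ that remains informative about $Y$. In its agglomerative form, due to Slonim and Tishby [2], $T$ is a partition and the budget is its number of cells. All budgets are served by a single tree. Greedy merging for channel quantization [3] follows the same design. Before judging a particular merge rule, one needs to know: *is there any tree that is nearly optimal at all budgets?*

**The metric clue.** Dasgupta and Long [4] answered this question positively for $k$-center. Plaxton [5] and Lin et al. [6] did so for $k$-median and $k$-means. Arutyunova and Röglin [7] call the best achievable factor the *price of hierarchy* and ask for its value under different objectives. These constant bounds rest on a triangle inequality, which the Kullback–Leibler (KL) divergence lacks. To our knowledge, it was not known whether the price for the IB is bounded.

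**Freezing a representation.** Tavakoli and Bose [8] freeze a representation $U=F(X)$ and fit a separate compressor for each budget. They average an arbitrary encoder over the cells of $U$, and bound the damage through the sufficiency deficit $I(X;Y\mid U)$. They do not consider trees, but their idea applies to them, because every level of a tree is a frozen representation for all coarser levels. We prove a multiplicative version of their averaging argument and iterate it. Freezing can inflate a deficit by a factor of order $\log n$. A good tree spreads that damage over about $\log\log n$ scales, and no tree can do better.

**Questions and contributions.** **(Q1) Loss:** how much more information must a tree discard than the best flat partitions? **(Q2) Retention:** what fraction of their information can it keep?

1. **Lost information (Q1).** We determine the order of the randomized price, and the deterministic price up to a factor $\log\log n$. Two labels already force $\Omega(\sqrt{\log n})$. For each $\delta>0$, a fixed number of labels forces $\Omega((\log n)^{1-\delta})$.
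2. **Retained information (Q2).** We determine the order of both prices.

| Objective | Tree | Price of hierarchy |
|---|---|---|
| Radius, diameter [7] | deterministic | $3+2\sqrt2$ |
| $k$-median, $k$-means [5, 6] | deterministic | $O(1)$ |
| **Lost information** | random | $\Theta(\log n/\log\log n)$ |
| **Lost information** | deterministic | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| **Retained information** | either | $\Theta(\log n/\log\log n)$ |

## 2 Problem formulation and related work

We use natural logarithms and write $h_{\rm b}$ for binary entropy. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

An *instance of size $n\ge2$* is a finite joint law of $(X,Y)$ with $w_x:=P(X=x)\ge1/n$ for every input $x$. The empirical law of $n$ samples is an example. Put $p_x=P_{Y\mid X=x}$. For a set $C$ of inputs, let $w(C)$ be its probability and $p_C=P_{Y\mid X\in C}$.

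We identify a partition $T$ with the random cell containing $X$, and write $|T|$ for its number of cells. Its retained information and its *deficit* are

$$
I(T;Y)=\sum_{C\in T}w(C)\,\mathrm{KL}(p_C\|P_Y),\qquad
\epsilon(T):=I(X;Y\mid T)=\sum_{C\in T}\epsilon(C),
$$

where

$$
\epsilon(C):=\sum_{x\in C}w_x\mathrm{KL}(p_x\|p_C)=\min_g\sum_{x\in C}w_x\mathrm{KL}(p_x\|g).\tag{1}
$$

Let $I^\star(k)$ and $\epsilon^\star(k)$ be the optimal values over partitions with at most $k$ cells. The two objectives have the same optimizers, but their approximation ratios differ.

**Definition 1 (Price of hierarchy).** A *hierarchy* is a sequence of partitions $(H_k)_{k\ge1}$ such that $|H_k|\le k$ and $H_{k+1}$ refines $H_k$. Let $\rho_{\rm lose}(n)$ be the infimum of all $\rho$ for which every instance of size $n$ has a hierarchy with
$$\epsilon(H_k)\le\rho\,\epsilon^\star(k)\quad\text{for all }k.$$
Define $\rho_{\rm keep}(n)$ likewise, using $I(H_k;Y)\ge I^\star(k)/\rho$. The randomized prices $\bar\rho_{\rm lose}$ and $\bar\rho_{\rm keep}$ allow a random hierarchy and require the inequality in expectation at each $k$.

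Every hierarchy extends to a binary merge tree whose levels refine it. Refinement helps both objectives, so these are also the prices for binary trees. Clearly $\bar\rho\le\rho$.

**Theorem 1 (Price of hierarchy for the IB).** *As $n\to\infty$,*
$$
\rho_{\rm keep}(n)\asymp\bar\rho_{\rm keep}(n)\asymp\bar\rho_{\rm lose}(n)\asymp\frac{\log n}{\log\log n},
\qquad
\bar\rho_{\rm lose}(n)\le\rho_{\rm lose}(n)\lesssim\log n .
$$
*The lower bounds hold with $X$ uniform.*

This follows from Theorems 2–5 below. Running time is unrestricted, as in [7], and our constructions use optimal flat partitions.

**Related work.** *Hierarchies:* nesting solutions at geometrically spaced costs with a random offset comes from [4, 6]. Recent work proves a lower bound of $1.618$ for $k$-median, against an upper bound of $16$ [9]. *KL clustering:* the closest earlier result is the logarithmic comparison of KL and Hellinger costs by Chaudhuri and McGregor [10]. Combined with [5], it already yields the $O(\log n)$ bound in Theorem 1, which we do not claim as new. The hardness results [11, 12] concern computation at a single budget. *Successive refinement:* [13, 14] study nested descriptions under rate constraints, whereas we count cells. *Fair division:* Section 5.1 adapts the capped-welfare argument of Ghodsi et al. [15].

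## 3 Two labels: the example that motivates the paper

**Proposition 1 (Four inputs suffice).** *For all large $n$, there is an instance of size $n$ with four inputs and binary $Y$ on which every hierarchy satisfies*
$$
\frac{\epsilon(H_3)}{\epsilon^\star(3)}+\frac{\epsilon(H_2)}{\epsilon^\star(2)}\gtrsim\sqrt{\log n}.
$$

*Proof.* Let $W=n/2-1$, $\ell=\log W$ and $\eta=\ell^{-1/2}$. Give inputs $a,b,c,d$ weights proportional to $W,1,1,W$. Their probabilities of $Y=1$ are $0,\eta,1-\eta,1$. Multiply all deficits by $n$.

Merging $a$ with a unit-weight input of posterior $t$ costs $(W+1)h_{\rm b}(t/(W+1))-h_{\rm b}(t)$. Since $u\log(1/u)\le h_{\rm b}(u)\le u\log(e/u)$, this lies between $t\ell-\log2$ and $2t\ell$.

The partition $\{a,b\},\{c,d\}$ therefore costs at most $4\sqrt\ell$. Merging only $b$ and $c$ costs at most $2$. Merging any other pair costs at least $\sqrt\ell/2$. By (1), a cell containing $\{a,c\}$, $\{b,d\}$ or $\{a,d\}$ costs at least $\ell/2$.

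If $H_3$ separates $b$ from $c$, the first ratio is at least $\sqrt\ell/4$. Otherwise some cell of $H_2$ contains one of the last three pairs, and the second ratio is at least $\sqrt\ell/8$. ∎

The cheap merge of $b$ and $c$ creates a mixed cell, which becomes expensive when it later joins a much heavier pure one.

## 4 Lost information: the cost of freezing

Let $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2^2$. This function is jointly convex and satisfies $\mathsf h\le\mathrm{KL}$. The *spread* of a partition $U$ is
$$S(U)=\mathbb E\,\mathsf h(p_X,p_{X'}),$$
where $X'$ is a conditionally independent copy of $X$ given $U$. It is twice the mean conditional variance of $\sqrt{p_X}$. Hence, for any distributions $(q_u)$,

$$
S(U)\le2\,\mathbb E\,\mathsf h(p_X,q_U).\tag{2}
$$

In particular $S(U)\le2\epsilon(U)$. Put $L=\log(2n)$.

### 4.1 Compressing a frozen representation

**Lemma 1 (Substituting posteriors).** *For every set $C$ of inputs and all distributions $q$ and $(p'_x)_{x\in C}$,*
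$$
\epsilon(C)\lesssim\sum_{x\in C}w_x\big[\mathrm{KL}(p'_x\|q)+L\,\mathsf h(p_x,p'_x)\big].
$$

*Proof.* The KL divergence is the coordinatewise sum of $\varphi(a,b)=a\log(a/b)-a+b$. We use three elementary facts:

- $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$ always;
- $\varphi(a,b)\lesssim(\sqrt a-\sqrt b)^2$ when $a\le16b$;
- $\varphi(a,b)\asymp a\log(a/b)$ when $a\ge2b$.

Take $g=(p_C+q)/2$. Then $q\le2g$, and $p_x\le np_C\le2ng$ for $x\in C$. Fix $x$ and a label. Let $a,a',b,c$ be the probabilities of that label under $p_x,p'_x,g,q$. There are three cases.

If $a\le16b$, then
$$\varphi(a,b)\lesssim(\sqrt a-\sqrt{a'})^2+\varphi(a',c)+(\sqrt c-\sqrt b)^2.$$

If $a>16b$ and $a'\le a/4$, then $\varphi(a,b)\le aL\le4L(\sqrt a-\sqrt{a'})^2$.

If $a>16b$ and $a'>a/4$, then $a'>2c$, so
$$\varphi(a',c)\gtrsim a\log\frac a{8b}\ge\frac a4\log\frac ab\gtrsim\varphi(a,b).$$

Summing over labels gives
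$$\mathrm{KL}(p_x\|g)\lesssim\mathrm{KL}(p'_x\|q)+L\,\mathsf h(p_x,p'_x)+\mathsf h(q,g).$$
By convexity,
$$
w(C)\,\mathsf h(q,g)\le\sum_{x\in C}w_x\mathsf h(q,p_x)\le2\sum_{x\in C}w_x\big[\mathrm{KL}(p'_x\|q)+\mathsf h(p_x,p'_x)\big].
$$
Now apply (1). ∎

The next lemma derandomizes the averaged channel of [8]. The logarithm multiplies only the spread, and the spread obeys a recursion with no logarithm. This is what makes iteration possible.

**Lemma 2 (Multiplicative separation).** *For any partitions $U$ and $T$, there is a coarsening $T'$ of $U$ with $|T'|\le|T|$ and*
$$
\epsilon(T')\lesssim\epsilon(T)+L\,S(U),\qquad S(T')\le8\big(\epsilon(T)+S(U)\big).
$$

*Proof.* For an input $z$ in a cell $u$ of $U$, put
$$\alpha(z)=\mathrm{KL}(p_z\|p_{T(z)}),\qquad\beta(z)=\mathbb E[\mathsf h(p_X,p_z)\mid U=u].$$
Divide each function by its conditional mean on $u$ and add them, omitting a function whose mean is zero. The sum has conditional mean at most $2$. So there is $z_u\in u$ at which both functions are at most twice their conditional means. Consequently,
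$$\mathbb E\,\alpha(z_U)\le2\epsilon(T),\qquad\mathbb E\,\beta(z_U)\le2S(U).$$

Let $T'$ merge the cells $u$ that have the same value of $T(z_u)$. The first inequality is Lemma 1 on each cell of $T'$, with $q=p_{T(z_u)}$ and $p'_x=p_{z_u}$ for $x\in u$. For the second, (2) gives
$$S(T')\le2\,\mathbb E\,\mathsf h(p_X,p_{T(z_U)})\le4\,\mathbb E[\alpha(z_U)+\beta(z_U)].\qquad∎$$

**Theorem 2 (Upper bound for the loss).** *Every instance of size $n$ has a random hierarchy such that, for all $k$,*
$$
\mathbb E\,\epsilon(H_k)\lesssim\frac L{\log(16L)}\,\epsilon^\star(k).
$$
*Every realization also satisfies $\epsilon(H_k)\lesssim L\,\epsilon^\star(k)$.*

*Proof.* Let $\gamma=16L\ge16$, draw $\xi$ uniformly from $[0,1)$, and put $\tau_j=\gamma^{j+\xi}$. Let $T_j$ have the fewest cells among partitions of deficit at most $\tau_j$. Choose an integer $j_0$ such that $\tau_{j_0}$ is below every positive deficit of a partition.

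Start from $U_{j_0}=T_{j_0}$, which has zero deficit and zero spread. Obtain $U_j$ by applying Lemma 2 to $U_{j-1}$ and $T_j$. By induction $S(U_j)\le16\tau_j$, since $8(\tau_j+16\tau_j/\gamma)\le16\tau_j$. Therefore
$$\epsilon(U_j)\lesssim\tau_j+16L\tau_{j-1}=2\tau_j.$$

Set $H_k=U_j$ for the least $j\ge j_0$ with $\epsilon^\star(k)\le\tau_j$. These partitions are nested, and $|H_k|\le|T_j|\le k$. If $\epsilon^\star(k)=0$, then $\epsilon(H_k)=0$. Otherwise $\tau_j/\epsilon^\star(k)=\gamma^V$ with $V$ uniform on $[0,1)$. This ratio is at most $\gamma$ and has mean $(\gamma-1)/\log\gamma$. ∎

### 4.2 Necessity

We now repeat the obstruction of Proposition 1 across many scales. The light inputs can be merged among themselves cheaply for a long time. Eventually they must join heavy inputs, and doing so is expensive at every stage.

**Theorem 3 (Lower bound for the loss).** *Let $n$ be sufficiently large, $W=\lfloor\sqrt n\rfloor$, $\ell=\log W$, and let $m$ be an integer with $1\le m\le\log_2\ell-1$. There is a uniform instance with at most $n$ inputs and $O(m\log(2m))$ labels, together with budgets $k_1,\dots,k_{m+1}$, such that every hierarchy satisfies*
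$$
\sum_{i=1}^{m+1}\frac{\epsilon(H_{k_i})}{\epsilon^\star(k_i)}\ge\frac{\ell^{m/(m+1)}}{576}.
$$

*Proof.* Put $r=\ell^{1/(m+1)}\ge2$. Let $b=2^d$ be the least power of two that is at least $4m^2$, and let $N=b^m$. Since $\log N=O(\log\ell\,\log\log\ell)$, for large $n$ we have

$$
W^{1/4}\ge2Nd\ell^2,\qquad N(W+1)\le n.\tag{3}
$$

*Step 1 (the instance).* For each string $z$ made of $m$ blocks of $d$ bits, create $W$ *heavy* inputs and one *light* input. All inputs are equally likely. Each carries its string, together with a flag bit that says whether it is light.

Give the flag weight $1$, and give each bit position in block $j$ weight $r^j/d$. To generate $Y$, choose a position independently of $X$, with probability proportional to its weight. Report the position and the bit found there. This uses $2md+2$ labels.

For a cell $C$ and a position $s$, let $\mu_s(C)$ be the number of inputs of $C$ holding the minority value, with ties broken arbitrarily. Up to a common factor, the deficit of $T$ is
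$$
\operatorname{cost}(T)=\sum_{C\in T}\sum_s\operatorname{weight}(s)\,|C|\,h_{\rm b}\!\left(\frac{\mu_s(C)}{|C|}\right).
$$
For $\mu\le|C|/2$ we have

$$
|C|\,h_{\rm b}(\mu/|C|)\ge\max\{\mu,\ \mu\log(|C|/\mu)\}.\tag{4}
$$

*Step 2 (flat partitions).* For $i\le m$, let $k_i=N+b^{m-i}$. Group the heavy inputs by their strings, and separately group the light inputs by blocks $i+1,\dots,m$. This costs $N\log2\sum_{j\le i}r^j\le2Nr^i$.

Let $k_{m+1}=N$. Grouping all inputs by their strings costs at most $N(1+\log(W+1))\le2Nr^{m+1}$. All these optima are positive, because there are $2N$ distinct posteriors and $k_i<2N$.

Write $G_i=H_{k_i}$ and let $G_0$ consist of singletons. Then $G_{i+1}$ coarsens $G_i$. It suffices to prove

$$
\sum_{i=1}^{m+1}\frac{\operatorname{cost}(G_i)}{2Nr^i}\ge\frac\ell{576r}.\tag{5}
$$

*Step 3 (heavy inputs occupy $N$ cells).* If some $\operatorname{cost}(G_i)$ exceeds $W^{1/4}$, then (5) follows from (3). Assume otherwise. By (4), every minority count is then at most $dW^{1/4}$.

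Call a cell *large* if it has at least $W/(2N)$ inputs. By (3), $W/(2N)\ge dW^{3/4}$. So by (4), a large cell $C$ costs at least

$$
\frac\ell2\sum_s\operatorname{weight}(s)\,\mu_s(C).\tag{6}
$$

For $i\ge1$ and each string, some cell of $G_i$ holds at least $W/(2N)$ heavy inputs with that string. Two strings cannot share such a cell, since some minority count would then exceed $dW^{1/4}$. Thus $G_i$ has at least $N$ large cells. It has at most $b^{m-i}$ other cells when $1\le i\le m$, and none when $i=m+1$.

*Step 4 (most light inputs arrive in big groups).* For $0\le i\le m$, take a cell of $G_i$ that is not large but lies inside a large cell of $G_{i+1}$. Call its light inputs a *group of stage $i$*. Every light input belongs to exactly one group.

A group of stage $i\ge1$ is *short* if it has fewer than $b^{i-1/2}$ members. The short groups contain at most
$$\sum_{i=1}^mb^{m-i}b^{i-1/2}=\frac{mN}{\sqrt b}\le\frac N2$$
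inputs in total.

*Step 5 (big groups are mixed).* Let $u$ be a nonempty group of stage $i$ that is not short, and let $C$ be its cell in $G_{i+1}$. We claim that the members of $u$ contribute at least $|u|r^i/72$ to the sum in (6).

For $i=0$, the flag suffices. Indeed, (3) gives $N<|C|/2$, so the light inputs are the minority in $C$.

For $i\ge1$, let $f_j$ be the fraction of block-$j$ bits, over all members of $u$, that disagree with the majority of $C$. A uniform member of $u$ has entropy at least $(i-\frac12)d\log2$. The blocks before $i$ account for at most $(i-1)d\log2$. By concavity and $h_{\rm b}(f)\le2\sqrt f$, block $j$ accounts for at most $2d\sqrt{f_j}$. Subadditivity of entropy gives
$$\sum_{j\ge i}\sqrt{f_j}\ge\frac{\log2}4>\frac16.$$
By Cauchy–Schwarz and $r\ge2$,
$$\sum_{j\ge i}r^jf_j\ge\frac{1/36}{\sum_{j\ge i}r^{-j}}\ge\frac{r^i}{72},$$
which proves the claim.

By (6), each member of such a group contributes on average at least $\ell r^i/144$ to $\operatorname{cost}(G_{i+1})$. There are at least $N/2$ such inputs. The left side of (5) is therefore at least $\frac N2\cdot\frac\ell{144}\cdot\frac1{2Nr}=\frac\ell{576r}$. ∎

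The inequality holds for each realization of a random hierarchy, so it also holds in expectation. Taking $m+1=\lfloor\log_2\ell\rfloor$ makes $r\le4$ and gives $\bar\rho_{\rm lose}(n)\gtrsim\log n/\log\log n$. Keeping $m$ fixed gives a lower bound of order $(\log n)^{m/(m+1)}$ with a fixed label set.

**Corollary 1 (Budget-averaged loss).** *For every instance of size $n$ and every distribution over budgets, some deterministic hierarchy has average ratio $\epsilon(H_k)/\epsilon^\star(k)$ at most $O(\log n/\log\log n)$, where $0/0=1$. This order is optimal.*

*Proof.* Average Theorem 2 over the budgets and fix the best realization. For optimality, use the uniform distribution on the budgets of Theorem 3. ∎

## 5 Retained information: sharing inputs among budgets

### 5.1 One representation for all budgets

We construct a budget-free representation in which different scales use disjoint sets of inputs. Rate control then consists of lumping together the cells that belong to scales that are too fine.

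**Theorem 4 (Upper bound for retention).** *Let $m\ge2$ be even, with $m^m\ge n$. Every joint law with at most $n$ inputs, of arbitrary weights, has a deterministic hierarchy with*
$$I(H_k;Y)\ge\frac{I^\star(k)}{32m}\quad\text{for all }k.$$
*Hence $\rho_{\rm keep}(n)\lesssim\log n/\log\log n$.*

*Proof.* Assume $I(X;Y)>0$. For $1\le j\le m$, let $T_j$ be optimal at budget $m^j$, and put $V_j=I(T_j;Y)>0$.

*Step 1 (additive scores).* Define
$$
s_j(x)=\frac{w_x}{V_j}\Big[\sum_yp_x(y)\log\frac{p_{T_j(x)}(y)}{P_Y(y)}\Big]_+,
$$
and extend $s_j$ additively to sets. Its total is at least $1$. If $A$ lies in one cell $C$ of $T_j$ and all its members have positive score, then

$$
w(A)\,\mathrm{KL}(p_A\|P_Y)=V_js_j(A)+w(A)\,\mathrm{KL}(p_A\|p_C)\ge V_js_j(A).\tag{7}
$$

Divide the cells of each $T_j$ into at most $2m$ *bundles*. A bundle is a single cell when $j=1$, and a union of at most $m^{j-1}/2$ cells when $j\ge2$.

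*Step 2 (dividing the inputs).* Put $\tau=1/(8m)$. Whenever a scale $j$ has an input $x$ with $s_j(x)>\tau/4$, choose one such input and set $A_j=\{x\}$. Several scales may choose the same input. Remove the chosen inputs, of which there are at most $m$.

For the other scales, choose pairwise disjoint sets $A_j$ of remaining inputs. Require that $A_j$ lie in one bundle of $T_j$, contain only inputs of positive score, and satisfy $s_j(A_j)\le\tau$. Subject to this, maximize $\sum_js_j(A_j)$.

We claim that each of these scales has $s_j(A_j)\ge\tau/2$. Suppose that $j$ does not. Give a remaining input $x$ the price $s_i(x)$ if $x\in A_i$, and price zero if it is unassigned. The total price is at most $m\tau=1/8$. Call $x$ *cheap* if its price is at most $s_j(x)/4$.

The removed inputs have total $j$-score at most $m\tau/4=1/32$. The remaining inputs that are not cheap have total $j$-score at most $1/2$. So the cheap inputs have score at least $1/4$, and some bundle contains cheap inputs of score at least $\tau$.

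Each individual score is at most $\tau/4$. That bundle therefore contains a set $B$ of cheap inputs, all of positive score, with $3\tau/4<s_j(B)\le\tau$. Replace $A_j$ by $B$ and delete $B$ from the other sets. The objective increases by at least $\frac34s_j(B)-\tau/2>0$, a contradiction.

Thus every scale has $s_j(A_j)\ge\tau/4=1/(32m)$.

*Step 3 (rate control).* Cut each $A_j$ into pieces along the cells of $T_j$. These pieces are disjoint, apart from identical singletons. For $m^{j-1}<k\le m^j$, let $H_k$ consist of the pieces of $A_1,\dots,A_j$ and one cell for all other inputs. Let $H_1$ be trivial, and put $H_k=H_{m^m}$ for $k>m^m$.

These partitions are nested. For $m^{j-1}<k\le m^j$,
$$|H_k|\le2+\sum_{i=2}^j\frac{m^{i-1}}2\le1+m^{j-1}\le k.$$
By (7), the pieces of $A_j$ alone retain at least $V_j/(32m)\ge I^\star(k)/(32m)$. For $k>m^m$, use $I^\star(k)=V_m$. ∎

### 5.2 Necessity

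**Theorem 5 (Lower bound for retention).** *For every $m\ge2$, there is a uniform instance with at most $(2m^4)^{2m}$ inputs, together with budgets $k_1,\dots,k_m$, such that every hierarchy satisfies*
$$\sum_{i=1}^m\frac{I(H_{k_i};Y)}{I^\star(k_i)}\le14.$$
*Hence $\bar\rho_{\rm keep}(n)\gtrsim\log n/\log\log n$.*

*Proof.* *Step 1 (the instance).* Let $R$ be the least power of two that is at least $m^4$, and put $k_j=R^j$. Let $X=(\alpha,\beta)$ be uniform on $\mathbb F^2$, where $\mathbb F$ is the field with $R^m$ elements. Choose distinct $c_1,\dots,c_m\in\mathbb F$. Let $Z_j$ be the image of $\alpha+c_j\beta$ under a map $\mathbb F\to\{1,\dots,k_j\}$ whose fibres have equal size. The variables $Z_j$ are uniform and pairwise independent.

Given $X$, let $Y_j$ be uniform on $\{1,\dots,k_j\}\setminus\{Z_j\}$. The label is $Y=(J,Y_J)$. Here $J$ is independent of everything else, with $P(J=j)=\kappa m^jk_j$ for a normalizing constant $\kappa$. The partition given by $Z_i$ shows that
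$$I^\star(k_i)\ge\kappa m^ik_i\log\frac{k_i}{k_i-1}\ge\kappa m^i.$$

*Step 2 (reduction to collisions).* For a partition $T$, put
$$\theta_j(T)=\sum_{C\in T}w(C)\sum_aP(Z_j=a\mid C)^2.$$
Clearly $\theta_j(T)\le1$. Also $\theta_j(T)\le|T|/k_j$, because $w(C)P(Z_j=a\mid C)\le1/k_j$.

Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(P_{Y_j\mid C}\|P_{Y_j})\le\frac{k_j}{(k_j-1)^2}\sum_a\Big(P(Z_j=a\mid C)-\frac1{k_j}\Big)^2\le\frac2{k_j}\sum_aP(Z_j=a\mid C)^2.
$$
Therefore $I(T;Y)\le2\kappa\sum_jm^j\theta_j(T)$. Take $T=H_{k_i}$, and use $\theta_j\le1$ for $j<i$ and $\theta_j\le R^{i-j}$ for $j>i$. Summing the two geometric series yields

$$
\frac{I(H_{k_i};Y)}{I^\star(k_i)}\le2\theta_i(H_{k_i})+\frac8m.\tag{8}
$$

*Step 3 (few inputs serve two budgets).* Let $E_i$ be the event that the value $Z_i(X)$ has frequency at least $1/m$ in the cell of $H_{k_i}$ containing $X$. The mean of that frequency is $\theta_i(H_{k_i})$, so
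$$\theta_i(H_{k_i})\le P(E_i)+1/m.$$

Let $i<j$. Each cell of $H_{k_j}$ lies in a single cell of $H_{k_i}$. Within it, the inputs in $E_i\cap E_j$ therefore take at most $m^2$ values of $(Z_i,Z_j)$. By pairwise independence,
$$P(E_i\cap E_j)\le k_j\cdot\frac{m^2}{k_ik_j}\le\frac1{m^2}.$$
Bonferroni's inequality gives $\sum_iP(E_i)\le1+\sum_{i<j}P(E_i\cap E_j)\le2$. Hence $\sum_i\theta_i(H_{k_i})\le3$, and summing (8) gives the bound $14$.

Every random hierarchy thus has a budget at which its expected retained fraction is at most $14/m$. The largest $m$ with $(2m^4)^{2m}\le n$ has order $\log n/\log\log n$. ∎

## 6 Conclusion

Unlike the classical metric objectives, the IB has an unbounded price of hierarchy. The obstacle is the nesting itself, so no merge rule removes it. The price has order $\log n/\log\log n$ for retained information. It has the same order for lost information when the tree is random, or when a deterministic tree is judged by its average over budgets.

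One gap remains. For the lost information of a deterministic tree at its worst budget, we show that the price is $(\log n)^{1-o(1)}$, but we do not determine the remaining factor of $\log\log n$.
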